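# Fan-in and Exact Learning Rates for Deep Nets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin showed that empirical risk minimization (ERM) on nets with a Heaviside layer followed by a sigmoidal layer learns Lipschitz functions at the minimax rate up to a logarithm. We prove that a logarithmic loss is inherent in this estimator, and we determine which fan-in removes it. Let each sigmoidal neuron read $q$ thresholds of each of the $d\ge2$ input coordinates, so that Lin's nets have $q=2$. For smoothness $0<r<d$ and $m$ samples, we find the best rate of ERM as a function of $q$, up to a constant factor. For $q=2$ it is $(\log m/m)^{2r/(2r+d)}$. The minimax rate is reached if and only if $(\log m)^{1/(d-1)}\lesssim q\lesssim m^{1/(2r+d)}$. The lower bounds hold simultaneously for all empirical minimizers and all network sizes up to a small multiple of $m$. We also obtain exact approximation orders, and exact rates for spatially sparse functions.

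## I. Introduction

Learning rates for deep nets are usually derived by adding an approximation error to a capacity term. The outcome is typically the minimax rate times a power of the logarithm of the sample size [1], [2], [3]. An upper bound of this kind cannot tell whether the extra factor comes from the proof or from the trained network.

The nets of Lin [1] offer a clean test case. Their first hidden layer consists of Heaviside neurons, each of which compares one coordinate with a free threshold. Each sigmoidal neuron of the second layer reads two of these per coordinate, just enough to single out a cube [4]. Consider Lipschitz order $r\le1$ on $[0,1]^d$ and weights of polynomial size. Lin bounds the excess risk of ERM on $m$ samples by constant multiples of
$$m^{-\frac{2r}{2r+d}}\log m\qquad\text{and}\qquad v^{\frac d{2r+d}}\,m^{-\frac{2r}{2r+d}}\log m. \tag{1}$$
The second bound applies when the regression function is supported on $s$ of the $N^d$ cubes of a regular partition, and $v=s/N^d$.

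In this paper we determine how far these bounds can be improved. At Lin's widths both are attained, logarithm included. A better width improves them to $(\log m/m)^{2r/(2r+d)}$ and $v(\log m/m)^{2r/(2r+d)}$, and no width up to a small multiple of $m$ does better. To go further one must change the architecture. If each second-layer neuron reads $q$ thresholds per coordinate, the best rate of ERM has the order
$$\mathcal R_m(q)=\max\left\{\Big(\frac{\log m}{q^{d-1}m}\Big)^{\frac{2r}{2r+d}},\ \ m^{-\frac{2r}{2r+d}},\ \ \Big(\frac qm\Big)^{\frac{2r}{2r+d-1}}\right\}. \tag{2}$$

Two effects produce this formula. First, ERM can use free thresholds to fit runs in the noise, and we prove that each threshold then costs about $(\log m)/m$ in population risk. Second, an arbitrary set of grid cells splits into large product sets, so one threshold can serve about $\min\{q^{d-1},\log m\}$ cells. The two logarithms cancel once $q^{d-1}$ reaches $\log m$. When $q$ exceeds the number of cells along an edge, further thresholds add only variance.

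Section II treats expressivity and capacity, and Section III gives the learning rates. Section IV compares the results with earlier work, and Section V concludes. The proofs are in the appendices.

## II. Expressivity and Capacity

Throughout, $d\ge2$, $\mathbb I^d=[0,1]^d$, and $\sigma_0=\chi_{[0,\infty)}$ is the Heaviside function. The activation $\sigma$ is non-decreasing, with limits $0$ at $-\infty$ and $1$ at $+\infty$. It need not be continuous. Positive constants $c,C$ depend only on $d$ and on the parameters $r,c_0,c_1,A,\vartheta$ introduced below.

### A. Localized approximation with larger fan-in

For integers $n\ge1$ and $q\ge2$, let $\Psi_{n,q}$ be the set of nets
$$g(x)=\sum_{j=1}^n w_j\,\sigma\Big(b_j+\sum_{\ell=1}^d\sum_{i=1}^q\alpha_{j\ell i}\,\sigma_0\big(x^{(\ell)}-\beta_{j\ell i}\big)\Big)$$
with $|w_j|\le\mathcal C$, $|b_j|\le\mathcal B$, $|\alpha_{j\ell i}|\le\Xi$ and $\beta_{j\ell i}\in\mathbb R$. We always take $\mathcal C\ge1$, and the three bounds may be infinite. The second layer has width $n$ and fan-in $dq$. The class $\Phi_{n,2d}$ of [1] is $\Psi_{n^d,2}$.

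Our constructions need $\sigma$ to saturate. Given $\varepsilon>0$, they assume
$$\min\{\mathcal B,\Xi\}\ge2Lq^d,\quad\text{where } L>0,\ \ \sigma(-L)\le\varepsilon,\ \ \sigma(L)\ge1-\varepsilon. \tag{3}$$
For real $K\ge1$, put
$$\nu(K,q)=\Big(\frac Kq\Big)^d+\frac{K^d/q+K^{d-1}}{\log(eK)}.$$
Note that $\nu(K,q)\ge1$.

**Proposition 1.** *Assume (3). Let $K\in\mathbb N$, and let $E$ be any union of cells of the cubic partition of $\mathbb I^d$ with side $1/K$. Then there is $g\in\Psi_{n,q}$ with $n\le C\nu(K,q)$ and $|g-\chi_E|\le n\varepsilon$ on $\mathbb I^d$.*

The construction in [1] spends $2d$ thresholds on every cell. For $(\log K)^{1/(d-1)}\le q\le K$, Proposition 1 spends only $O(K^d/\log K)$ in total.

### B. Smooth and sparse approximation

Write $r=u+\gamma$ with $u\in\mathbb N_0$ and $0<\gamma\le1$. Let $Lip^{(r,c_0)}$ consist of the $f\in C^u(\mathbb I^d)$ such that $|f|\le1$, the derivatives of orders $1,\dots,u$ are bounded by $c_0$, and
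$$|\partial^\alpha f(x)-\partial^\alpha f(x')|\le c_0\|x-x'\|^\gamma\qquad(|\alpha|=u).$$
The subclass $Lip^{(N,s,r,c_0)}$ consists of the functions vanishing outside at most $s$ cubes of the partition with side $1/N$. Here $1\le s\le N^d$, and we write $v=s/N^d$.

**Proposition 2.** *Assume (3), and let $0<r<d$ and $K\ge1$.*

*(a) For $f\in Lip^{(r,c_0)}$ there is $g\in\Psi_{n,q}$ with $n\le C\nu(K,q)$ and $|f-g|\le CK^{-r}+n\varepsilon$ on $\mathbb I^d$.*

*(b) Let $f\in Lip^{(N,s,r,c_0)}$ and $q\le2K/N$. There are a set $S'$ of volume at most $3^dv$ and $g\in\Psi_{n,q}$ with*
$$n\le Cv\Big(\frac{K^d}{q^d}+\frac{K^d}{q\log(eK/N)}\Big),\qquad |f-g|\le CK^{-r}\chi_{S'}+n\varepsilon .$$

Part (a) fails for $r>d$. A net has at most $nq$ jumps along a line parallel to the first axis, so a nonzero multiple of $x^{(1)}$ already needs $nq\ge cK^r$ (compare [5, Theorem 1]).

The next result is a converse to Proposition 2.

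**Proposition 3.** *There is a constant $\kappa_0\in(0,1/2]$ with the following property. Let $0<h\le1$, $k\in\mathbb N$, $0<\kappa\le\kappa_0$ and $a=\kappa(h/k)^r$. Suppose that*
$$n\le c\max\Big\{\Big(\frac kq\Big)^d,\ \frac{k^d/q+k^{d-1}}{\log(2k\mathcal C/a)}\Big\}. \tag{4}$$
*Then some $f\in Lip^{(r,c_0)}$, supported in $[0,h]^d$ and bounded by $a$, satisfies*
$$\operatorname{vol}\{x\in\mathbb I^d:|f(x)-g(x)|\ge a/2\}\ge2^{-d-2}h^d\qquad\text{for all } g\in\Psi_{n,q}.$$

Thus, for polynomially bounded outer weights, $\nu(K,q)$ is the exact order of the width needed for accuracy of order $K^{-r}$. This holds in every $L^p$ norm, $1\le p\le\infty$. For fixed $q$ no bound on the weights is needed.

### C. Covering numbers on grids

The covering estimate in [1, Proposition 3] is stated for the uniform norm on $\mathbb I^d$. Steps with different thresholds stay a fixed distance apart in that norm, so there is no finite cover of small radius. We use covers on finite grids instead.

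Let $\mathcal N(\eta,\mathcal F,X)$ be the covering number of $\mathcal F$ at radius $\eta$ in the maximum norm on $X$. Let $\pi$ denote truncation to $[-1,1]$.

**Proposition 4.** *Let $X=X_1\times\dots\times X_d\subset\mathbb R^d$ with all $|X_\ell|\le k$, and let $0<\eta\le1$. Then*
$$\log\mathcal N(\eta,\Psi_{n,q},X)\le Cn\min\{q,k\}\log(2kn\mathcal C/\eta), \tag{5}$$
$$\log\mathcal N(\eta,\pi\Psi_{n,q},X)\le Cnq^d\log(2k/\eta). \tag{6}$$

Neither bound involves $\mathcal B$, $\Xi$ or a Lipschitz constant of $\sigma$.

## III. Learning Rate Analysis

### A. Algorithm and assumptions

The sample $D=(x_i,y_i)_{i=1}^m$ is drawn independently from a distribution $\rho$ on $\mathbb I^d\times[-1,1]$, with marginal $\rho_X$ and regression function $f_\rho$. Other output ranges reduce to this one by scaling. Write $\mathcal E$ and $\mathcal E_D$ for the expected and empirical squared errors. Then $\mathcal E(g)-\mathcal E(f_\rho)=\|g-f_\rho\|_\rho^2$, where $\|\cdot\|_\rho$ is the norm of $L^2(\rho_X)$.

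An *empirical minimizer* is any $f_{D,n}\in\Psi_{n,q}$ with
$$\mathcal E_D(f_{D,n})\le\inf_{g\in\Psi_{n,q}}\mathcal E_D(g)+\frac1m. \tag{7}$$
As in [1], the estimator is $\pi f_{D,n}$. In expectations, $f_{D,n}$ is any measurable choice. Fix $A>0$ and $0<\vartheta<1$. All results below hold for $m$ larger than a constant.

**Assumption 1.** Condition (3) holds with $\varepsilon=m^{-2}$.

**Assumption 2.** Either $\mathcal C\le m^A$ or $q=2$.

Assumption 1 plays the role of Assumption 5 in [1]. For the logistic function one may take $L=2\log m$. For Lin's architecture, no upper bound on any weight is required.

### B. Exact learning rates

**Theorem 1.** *Let $0<r<d$ and $2\le q\le m^\vartheta$, and let Assumptions 1 and 2 hold. Put $\mathcal R=\mathcal R_m(q)$.*

*(a) Let $n=\lceil C_0m\mathcal R/(q\log m)\rceil$ with a suitable constant $C_0$. Then every $\rho$ with $f_\rho\in Lip^{(r,c_0)}$ satisfies*
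$$\mathbf E\big[\mathcal E(\pi f_{D,n})-\mathcal E(f_\rho)\big]\le C\mathcal R.$$

*(b) There is a $\rho$ with uniform marginal and $f_\rho\in Lip^{(r,c_0)}$ such that, with confidence at least $1-C/m$,*
$$\mathcal E(\pi f_{D,n})-\mathcal E(f_\rho)\ge c\mathcal R$$
*for all $n\le cm/q$ and all empirical minimizers $f_{D,n}$ simultaneously.*

Part (b) therefore also covers widths chosen from the data, for instance by cross-validation. The minimax rate of $Lip^{(r,c_0)}$ is $m^{-2r/(2r+d)}$ [6], and comparison with (2) gives the following.

**Corollary 1.** *In the setting of Theorem 1, ERM attains the minimax rate for some width $n\le cm/q$ if and only if*
$$(\log m)^{\frac1{d-1}}\lesssim q\lesssim m^{\frac1{2r+d}}.$$
*For the nets of [1], the best rate over these widths is of order $(\log m/m)^{2r/(2r+d)}$.*

Some restriction on the width is necessary. Take $q=2$, $\sigma=\sigma_0$, $r\le1$, a uniform marginal and $n\ge3m$. A histogram estimator, corrected on tiny boxes around the sample points, interpolates the data and is still minimax optimal. This device is taken from [7].

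Spatial sparseness multiplies the rate by $v$.

**Theorem 2.** *Let $0<r<d$, and let Assumptions 1 and 2 hold. Suppose that either*

*(i) $q=2$ and $N^{2r+d}\le m/\log m$, or*

*(ii) $qN\le m^{\vartheta/(2r+d)}$.*

*Then both parts of Theorem 1 hold for the class $Lip^{(N,s,r,c_0)}$ with $\mathcal R=v\,\mathcal R_m(q)$, provided that in part (a) $\rho_X$ has a density bounded by $c_1$.*

The density condition is Assumption 4 of [1]. Both lower bounds rest on the next theorem, which shows that ERM really incurs the usual capacity term.

**Theorem 3.** *Let Assumptions 1 and 2 hold. Let $\rho_X$ be uniform, $y\in\{-1,1\}$ and $|f_\rho|\le1/2$. For a suitable constant $C_*$, put*
$$V_n=\frac{nq\log m}m\exp\Big(-\frac{C_*\log m}{\log(m/(nq))}\Big).$$
*With confidence at least $1-C/m$, the following holds. For every $n\le cm/q$ with $V_n\ge16\|f_\rho\|_\rho^2$, every empirical minimizer satisfies*
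$$\mathcal E(\pi f_{D,n})-\mathcal E(f_\rho)\ge V_n/4 .$$

If $nq\le m^\vartheta$, then $V_n\asymp nq(\log m)/m$. The bounds (1) correspond to $n\asymp(mv)^{d/(2r+d)}$ second-layer neurons, with $v=1$ for the first. Taking $f_\rho=0$ shows that they are sharp at these widths.

**Corollary 2.** *Let Assumption 1 hold, $q=2$ and $n\asymp(mv)^{d/(2r+d)}$. For uniform inputs and independent fair signs as labels, with confidence at least $1-C/m$, every empirical minimizer has excess risk at least $c\,v^{d/(2r+d)}m^{-2r/(2r+d)}\log m$.*

## IV. Related Work and Discussions

Several recent papers remove the logarithm from upper bounds for ERM. Ou and Bölcskei [8] do so for Lipschitz functions and very deep ReLU nets. Li, Shen, Yang and Zhang [9] use a specially designed activation, and Nagler [10] treats Hölder classes with suitably sized ReLU nets. A logarithmic gain in ReLU approximation was found in [11]. For deep Heaviside nets and their extensions, Kong et al. [5] obtain rates up to logarithms. These works exhibit architectures that suffice. Theorem 1 gives the exact rate across a family of two-hidden-layer nets, and proves that ERM fails to be optimal outside an explicit range of fan-in.

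On the side of lower bounds, Birgé and Massart [12] showed that selection among many Gaussian models requires a logarithmic penalty. In random design the difficulty is to pass from the sample to the population, since the usual comparison of the two norms has an error as large as the quantity to be bounded. Kur and Rakhlin [13] discuss this obstacle and prove lower bounds for convex classes. We share their idea that a small population ball may be too poor to fit the noise. Our class is not convex, and we obtain the exact order by setting long runs of equal labels [14] against a Poisson-type tail bound.

The lower bound for $q=2$ uses only two properties of the class: it lies in $\Psi_{Cn,2}$, and it contains or closely approximates the indicators of unions of $n$ parallel slabs. It therefore also applies, with other constants, to least squares over axis-parallel regression trees with at most $2n+1$ leaves.

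For spatially sparse functions, Chui, Lin, Zhang and Zhou [3] prove the rate $v^{d/(2r+d)}(\log m/m)^{2r/(2r+d)}$ for deep ReLU nets. Theorem 2 improves the dependence on $v$. Their Theorem 1 also states a minimax lower bound of order $v^{d/(2r+d)}m^{-2r/(2r+d)}$. That bound cannot hold uniformly in $s$ and $N$: for $s=1$ and $N$ a small power of $m$, it exceeds our upper bound.

Proposition 1 builds on classical combinatorics. Saving a logarithm by partitioning a graph into complete bipartite graphs goes back to Lupanov [15], and hypergraph versions are in [16], [17]. For $d=2$ and $q\ge K$, the count $K/\log K$ corresponds to the bound of Pudlák and Rödl [18] on what is now called blocky rank [19]. We combine Erdős's argument for complete partite hypergraphs [20] with the sunflower lemma [21] to handle every fan-in and unequal side lengths. The expansion behind Proposition 2 is of sparse grid type [22], and Proposition 3 follows Warren's method of counting sign patterns [23].

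Our results leave open the exact rates for $r\ge d$ and for first layers with arbitrary directions. They concern minimizers in the sense of (7), and do not cover training that stops far from the minimum.

## V. Conclusion

We have determined the approximation order and the ERM rate of Lin's nets and of their analogues with larger fan-in. With bounded fan-in, a threshold costs a logarithm in variance but resolves only boundedly many cells, and ERM misses the minimax rate. A fan-in of order $(\log m)^{1/(d-1)}$ is the least that closes this gap.

## Appendix A: Proofs of Propositions 1 and 2

Put $p=\lfloor q/2\rfloor\ge q/3$ and $\Gamma(k)=\min\{q^{d-1},\log(ek)\}$. Cut the $\ell$-th edge of $\mathbb I^d$ into $K_\ell$ equal intervals, all of the form $[a,b)$ except the last, which is closed. We identify the cells with the points $z$ of $G=[K_1]\times\dots\times[K_d]$, where $[K]=\{1,\dots,K\}$. In this appendix $k=\min_\ell K_\ell$.

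A *flower* is a union of distinct nonempty product sets $A_1^i\times\dots\times A_d^i\subset G$, $1\le i\le I$, with two properties in each coordinate $\ell$:

- The sides $A_\ell^1,\dots,A_\ell^I$ are either all equal or pairwise disjoint.
- Their union $Z_\ell$ has at most $p$ elements.

**Lemma 1.** *Under (3), for every flower $F$ there is $g\in\Psi_{2,q}$ with outer weights $\pm1$ and $|g-\chi_F|\le2\varepsilon$.*

*Proof.* In some coordinate $\ell_0$ the sides are pairwise disjoint, so $I\le p$. In each coordinate $\ell$ with disjoint sides, let $\lambda_\ell(z)=i$ if $z_\ell\in A_\ell^i$, and $\lambda_\ell(z)=0$ if $z_\ell\notin Z_\ell$. For such $\ell\ne\ell_0$ put $e_\ell=\lambda_\ell-\lambda_{\ell_0}$. For all other $\ell$, including $\ell_0$, put $e_\ell=1-\chi_{Z_\ell}(z_\ell)$.

Then $F=\{e_1=\dots=e_d=0\}$. Since $|e_\ell|\le p$, this is the zero set of the integer-valued function
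$$U=\sum_{\ell=1}^d(p+1)^{\ell-1}e_\ell .$$
The function $U$ is a combination of $1$ and the indicators of the intervals in $Z_1,\dots,Z_d$, with coefficients of modulus at most $(p+1)^d-1\le q^d-1$. Each indicator is a difference of two Heaviside neurons, so at most $2p\le q$ thresholds per coordinate are used. Take $g=\sigma(2LU+L)-\sigma(2LU-L)$. ∎

**Lemma 2.** *Let $E\subset G$ have density $\delta=|E|/|G|>0$. Then $E$ contains a flower of size at least*
$$\frac{c\,\Gamma(k)}{\log(4d/\delta)}\min\{q,|E|^{1/d}\}.$$

*Proof.* Put $\eta=\delta/(4d)$. Let $t\le p$ be the largest positive integer such that $t=1$ or
$$(2t)^{d-1}\log(1/\eta)\le\tfrac14\log k. \tag{8}$$
Either $t=p$ or (8) fails for $t+1$. In both cases $t^{d-1}\ge c\Gamma(k)/\log(1/\eta)$. It thus suffices to find a flower of size at least $t^{d-1}\min\{p,(|E|/d!)^{1/d}\}$.

Suppose $t=1$. The sunflower lemma [21] says that among more than $d!(b-1)^d$ sets of size $d$ there are $b$ whose pairwise intersections all coincide. Apply it to the sets $\{(\ell,z_\ell):\ell\le d\}$, $z\in E$, with $b=\lceil(|E|/d!)^{1/d}\rceil$. In each coordinate, the resulting $b$ points are all equal or all different. Any $\min\{p,b\}$ of them form a flower.

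Now suppose $t\ge2$. Then (8) gives
$$\eta\ge\eta^{(2t)^{d-1}}\ge k^{-1/4},\qquad k^{1/4}\ge(4d)^{2t}\ge4dt. \tag{9}$$
Call a product set an *$\ell$-brick* if its $\ell$-th side, the long side, has at least $k^{-1/4}K_\ell$ elements and its other sides have exactly $t$.

*Step 1: every set of density at least $\eta$ contains an $\ell$-brick.* Let $E'\subset[K_i]\times Y$ have density at least $\eta'\in[k^{-1/4},1/2]$, with fibres $E'_y\subset[K_i]$. A random $t$-subset $T$ of $[K_i]$ lies in $E'_y$ with probability at least $((|E'_y|-t)_+/K_i)^t$. By (9), $t/K_i\le\eta'/2$. Jensen's inequality now gives a $T$ for which $\{y:T\subset E'_y\}$ has density at least $(\eta'/2)^t\ge(\eta')^{2t}$ in $Y$. Apply this successively to the $d-1$ coordinates $i\neq\ell$. By (9), the densities stay at least $k^{-1/4}$, and the last set is the long side.

*Step 2: choosing a direction.* For each $\ell$, take a maximal family of $\ell$-bricks in $E$ whose sides are pairwise disjoint in every coordinate. Let $W_\ell$ be the union of their long sides. The family has at most $k^{1/4}$ members. Hence the points of $G$ with a coordinate in one of the short sides have density at most $dtk^{-3/4}\le\eta$. By maximality and Step 1, the points of $E$ avoiding all the sides have density less than $\eta$.

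It follows that $\{z\in E:z_\ell\notin W_\ell\}$ has density at most $2\eta$. Summing over $\ell$, we see that $W_1\times\dots\times W_d$ contains at least half of $E$. So $|W_\ell|\ge(|E|/2)^{1/d}$ for some $\ell$.

*Step 3: trimming.* For this $\ell$, put $p'=\min\{p,|W_\ell|\}$. Take bricks from the family until their long sides have total size at least $p'$, and shorten the last so that the total is $p'$. Say $I$ bricks are taken. Each unshortened long side has at least $k^{3/4}\ge2t$ elements, so $2t(I-1)\le p$. Together with $t\le p$ this gives $It\le p$. The union is therefore a flower, and its size is $t^{d-1}p'$. ∎

**Lemma 3.** *Every $E\subset G$ is a disjoint union of at most $C(|G|/q+|G|^{1-1/d})/\Gamma(k)$ flowers.*

*Proof.* Remove the flowers given by Lemma 2 one at a time. While the remaining density lies in $(2^{-i-1},2^{-i}]$, each removed flower has size at least
$$c\,2^{-i/d}(i+1)^{-1}\,\Gamma(k)\min\{q,|G|^{1/d}\}.$$
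These flowers contain at most $2^{-i}|G|$ points in all. The claim follows because $\sum_{i\ge0}(i+1)2^{-i(1-1/d)}<\infty$. ∎

*Proof of Proposition 1.* Since $(K/q)^{d-1}\le\max\{1,(K/q)^d\}\le\nu(K,q)$, we have
$$(K^d/q+K^{d-1})/\Gamma(K)\le2\nu(K,q). \tag{10}$$
Apply Lemma 3 and then Lemma 1. ∎

*Proof of Proposition 2(a).* Let $[t]_j$ be the left endpoint of the dyadic interval of length $2^{-j}$ containing $t$. Put
$$D_0\phi(t)=\phi(0),\qquad D_j\phi(t)=\phi([t]_j)-\phi([t]_{j-1})\quad(j\ge1).$$
For $\mathbf j\in\mathbb N_0^d$, the function $f_{\mathbf j}=(D_{j_1}\otimes\dots\otimes D_{j_d})f$ is constant on the cells of the grid $G_{\mathbf j}$ with $K_\ell=2^{j_\ell}$.

To bound it, order the coordinates so that $j_1\ge\dots\ge j_d$. For $j\ge1$, $D_j$ is a difference with step $0$ or $2^{-j}$. Write the first $u$ differences as integrals of derivatives, and apply the Hölder condition to the next. This gives
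$$|f_{\mathbf j}|\le C2^{-(j_1+\dots+j_u+\gamma j_{u+1})}.$$
If at most $u$ indices are nonzero, the same estimate follows from the bounds on $f$ and its derivatives.

Let $|\mathbf j|=\sum_\ell j_\ell$ and $\Delta=\max_\ell j_\ell-\min_\ell j_\ell$. Summation by parts yields
$$j_1+\dots+j_u+\gamma j_{u+1}-\frac rd|\mathbf j|=\sum_{i=1}^{d-1}\Big(\min\{i,r\}-\frac{ri}d\Big)(j_i-j_{i+1})\ge2r\tau\Delta .$$
Here $\tau>0$ is a constant, because $0<r<d$ makes every coefficient positive. With $\xi=\log_2K-|\mathbf j|/d-\tau\Delta$, we obtain
$$|f_{\mathbf j}|\le B_{\mathbf j}:=CK^{-r}2^{r\xi-r\tau\Delta}\le C.$$

For every $\theta>0$,
$$\sum_{\mathbf j}2^{-\theta(|\xi|+\Delta)}\le C(\theta)\quad\text{uniformly in }K. \tag{11}$$
Indeed, at most $(\Delta+1)^d$ vectors with least entry $0$ have a given $\Delta$, and adding $(1,\dots,1)$ to $\mathbf j$ lowers $\xi$ by one. The series $\sum_{\mathbf j}f_{\mathbf j}$ converges absolutely, and by telescoping its sum is $f$.

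Expand the positive and negative parts of $f_{\mathbf j}/B_{\mathbf j}$ in binary:
$$f_{\mathbf j}=B_{\mathbf j}\sum_{i\ge1}2^{-i}\big(\chi_{E^+_{\mathbf j,i}}-\chi_{E^-_{\mathbf j,i}}\big),\qquad E^\pm_{\mathbf j,i}\subset G_{\mathbf j}.$$
Keep the terms $i\le\lceil2r\xi\rceil$ if $\xi>0$, and none otherwise. The error for $\mathbf j$ is at most $CK^{-r}2^{-r|\xi|-r\tau\Delta}$. By (11), the total error is at most $CK^{-r}$.

Now split the retained sets into flowers. For $\xi>0$ we have $|G_{\mathbf j}|^{1/d}=K2^{-\xi-\tau\Delta}$. The shortest side $k$ of $G_{\mathbf j}$ satisfies $0\le\log_2(K/k)\le\xi+(1+\tau)\Delta$, so $\Gamma(K)\le C(1+\xi+\Delta)\Gamma(k)$. By Lemma 3 and (10), the index $\mathbf j$ contributes at most
$$C(1+\xi+\Delta)^2\,2^{-\xi-\tau\Delta}\,\nu(K,q)$$
flowers. By (11), the total is at most $C\nu(K,q)$.

Thus $f$ is within $CK^{-r}$ of a combination of at most $C\nu(K,q)$ flower indicators with bounded coefficients. Splitting each term into boundedly many copies makes the coefficients at most $1$ in modulus. Lemma 1 converts the combination into a net, with additional error at most $n\varepsilon$. ∎

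*Proof of Proposition 2(b).* Let $N'$ be the power of two in $[N,2N)$. Let $S'$ be the union of the dyadic cubes of side $1/N'$ that meet the $s$ given cubes. Then $\operatorname{vol}S'\le3^dv$. Partition $S'$ into maximal dyadic cubes $Q$, with lower corners $x_Q$ and sides $h_Q\ge1/N'$.

If $Q\ne\mathbb I^d$, its parent contains a cube on which $f$ vanishes. Taylor expansion about an interior point of that cube gives $|\partial^\alpha f|\le Ch_Q^{r-|\alpha|}$ on $Q$ for $|\alpha|\le u$. So in all cases $h_Q^{-r}f(x_Q+h_Q\,\cdot)$ belongs to a fixed multiple of $Lip^{(r,c_0)}$.

Apply the construction in (a) to this function with resolution $K_Q=2Kh_Q\ge K/N\ge q/2$, and scale back. We get a combination of at most $C\nu(K_Q,q)$ flower indicators that vanishes off $Q$ and is within $CK^{-r}$ of $f$ on $Q$. Moreover,
$$\nu(K_Q,q)\le K_Q^d\Big(\frac1{q^d}+\frac3{q\log(eK/N)}\Big),\qquad\sum_QK_Q^d\le6^dvK^d .$$
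Sum over $Q$ and apply Lemma 1. ∎

## Appendix B: Proofs of Propositions 3 and 4

**Lemma 4.** *Let $V$ be a linear space of functions on a finite set $X$, of dimension at most $D$. Let $\psi:\mathbb R\to[-1,1]$ be non-decreasing. Then $\log\mathcal N(\eta,\psi\circ V,X)\le CD\log(2|X|/\eta)$ for $0<\eta\le1$.*

*Proof.* The step function $\tilde\psi=\eta\lfloor\psi/\eta\rfloor$ is within $\eta$ of $\psi$ and has at most $3/\eta$ jump points $t$. For $\phi\in V$, the function $\tilde\psi\circ\phi$ is determined by the signs, in $\{-,0,+\}$, of the numbers $\phi(x)-t$. These are $H\le3|X|/\eta$ affine functions of $\phi$. The largest possible number of such sign vectors satisfies $F(H,D)\le F(H-1,D)+2F(H-1,D-1)$, and hence is at most $(2H+1)^D$. ∎

*Proof of Proposition 4.* On $X$, a first-layer neuron is either zero or equal to $\chi\{x^{(\ell)}\ge t\}$ for some $t\in X_\ell$. Put $q'=\min\{q,k\}$. The argument of a second-layer neuron therefore lies in one of at most $k^{dq'}$ linear spaces of dimension at most $dq'+1$. Use Lemma 4 to cover each such neuron at radius $\eta/(2n\mathcal C)$, and cover each outer weight at radius $\eta/(2n)$. This proves (5).

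A second-layer neuron is constant on each box cut out by its own thresholds. On $X$ it is thus a combination of at most $(q+1)^d$ orthant indicators $\chi\{x\ge t\}$, where $t\in X$ and the order is coordinatewise. Consequently,
$$\text{on $X$, every $g\in\Psi_{n,q}$ lies in the span of at most $D=n(q+1)^d$ orthant indicators.} \tag{12}$$
At most $k^{dD}$ such spans are needed. Lemma 4 with $\psi=\pi$ proves (6). ∎

*Proof of Proposition 3.* Fix a smooth $\phi$ with $0\le\phi\le1$, supported in $(0,1)^d$ and equal to $1$ on $Y=[1/4,3/4]^d$. Let $X=\{0,\dots,k-1\}^d$. For $\omega\in\{\pm1\}^X$, put
$$f_\omega(x)=a\sum_{z\in X}\omega_z\,\phi(kx/h-z).$$
The summands have disjoint supports, and $f_\omega\in Lip^{(r,c_0)}$ if $\kappa_0$ is small.

For $g\in\Psi_{n,q}$ and $y\in Y$, put $g_y(z)=g(h(z+y)/k)$. This changes only the thresholds, so $g_y\in\Psi_{n,q}$. Call $\omega$ *captured* if, for some $g$ and $y$, we have $|g_y(z)-a\omega_z|<a/2$ at three quarters or more of the points $z\in X$.

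We claim that all captured vectors lie within Hamming distance $k^d/4$ of a set $\mathcal W$ of sign vectors with $\log|\mathcal W|<k^d/8$.

Suppose first that $n\le c(k/q)^d$. Let $\mathcal W$ consist of the sign vectors on $X$ of all nets, with zero counted as positive. A space of dimension at most $D\le k^d$ has at most $(ek^d/D)^D$ such vectors [6, Theorems 9.3 and 9.5]. By (12),
$$|\mathcal W|\le\binom{k^d}D\Big(\frac{ek^d}D\Big)^D\le\Big(\frac{ek^d}D\Big)^{2D}.$$
Since $D\le2^dc\,k^d$, the claim holds for small $c$.

Suppose instead that the second term attains the maximum in (4). Let $\mathcal W$ consist of the sign vectors of an $a/2$-cover of $\Psi_{n,q}$ on $X$. Here $n\le k^d$ and $n\min\{q,k\}\log(2k\mathcal C/a)\le2ck^d$. So (5) gives the claim for small $c$.

By Hoeffding's inequality, a Hamming ball of radius $k^d/4$ contains at most a fraction $e^{-k^d/8}$ of all sign vectors. Hence some $\omega$ is not captured. For this $\omega$ and all $g$ and $y$, we have $|g-f_\omega|\ge a/2$ at more than $k^d/4$ of the points $h(z+y)/k$. Integration over $y\in Y$ gives a set of volume at least $2^{-d-2}h^d$. ∎

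## Appendix C: Proofs of the Learning Rates

Under Assumption 2, Proposition 4 gives
$$\log\mathcal N(\eta,\pi\Psi_{n,q},X)\le C_1nq\log m \tag{13}$$
whenever $n\le m$, $\eta\ge1/(40m)$ and all $|X_\ell|\le m^3$.

### A. Upper estimate for the sample error

We use [6, Theorem 11.4] in the following form. Let $\mathcal F$ be a class of functions into $[-1,1]$, and let $\alpha,\beta>0$. Suppose that $\mathcal N_0$ bounds its empirical $L^1$ covering number at radius $\beta/40$ on every sample of size $m$. Then, with confidence at least $1-14\mathcal N_0e^{-\alpha m/2568}$, all $g\in\mathcal F$ satisfy
$$\|g-f_\rho\|_\rho^2\le2\big(\mathcal E_D(g)-\mathcal E_D(f_\rho)\big)+\alpha+\beta .$$

Take $\mathcal F=\pi\Psi_{n,q}$ and $\beta=1/m$. Every sample lies in a product set with sides of size at most $m$, so (13) applies. Also $\mathcal E_D(\pi f_{D,n})\le\mathcal E_D(g)+1/m$ for each fixed $g\in\Psi_{n,q}$. Integrating the tail in $\alpha$, we obtain for $n\le m$
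$$\mathbf E\|\pi f_{D,n}-f_\rho\|_\rho^2\le2\inf_{g\in\Psi_{n,q}}\|g-f_\rho\|_\rho^2+\frac{Cnq\log m}m. \tag{14}$$

### B. Lower estimate for the sample error

*Proof of Theorem 3.* Take $C_*=64(C_1+3)$. Fix $n$ as in the theorem, and put
$$P=nq,\qquad t=\big\lfloor\tfrac14\log(m/P)\big\rfloor .$$
We choose the constant in $P\le cm$ so small that $t\ge48$ and $V_n\ge m^{-3/2}$. Define the gain of $g$ over the zero function by
$$H(g)=m-m\mathcal E_D(g)=\sum_{i=1}^m\big(2y_ig(x_i)-g(x_i)^2\big).$$

*Step 1: every empirical minimizer has a large gain.* Condition on the inputs, whose first coordinates are almost surely distinct. Sort the sample by that coordinate and form $\lfloor m/t\rfloor$ consecutive groups of $t$ points. Independently, each group has all labels equal to $1$ with probability at least $4^{-t}$. Since $t4^t\le e^{3t}$, the expected number $\mu$ of such groups satisfies
$$\mu\ge\tfrac12me^{-3t}\ge\tfrac12m^{1/4}P^{3/4}\ge2P .$$
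By Chernoff's bound there are at least $P$ of them, except with probability $\exp(-m^{1/4}/16)$.

Choose $np$ such groups, where $p=\lfloor q/2\rfloor$. Enclose each in a slab $\{a\le x^{(1)}<b\}$ containing no other sample point. Assign $p$ slabs to each $j\le n$, and let $U_j$ be the sum of their indicators. Then $g_0=\sum_j\sigma(2LU_j-L)$ belongs to $\Psi_{n,q}$.

At the sample points, $g_0$ is within $nm^{-2}\le1/m$ of the indicator of the chosen groups. Hence $H(g_0)\ge npt-3$. By (7), and since truncation does not increase the empirical error,
$$H(\pi f_{D,n})\ge Pt/3-4. \tag{15}$$

*Step 2: reduction to a finite class.* Partition $[0,1)$ into $m^3$ equal half-open intervals. Except with probability $d/m$, in each coordinate the sample points fall into distinct intervals. This event does not depend on $n$.

On this event, any threshold in $[0,1)$ can be moved to one of the two ends of its interval without changing its neuron on the sample. Indeed, move it left if the interval contains a sample coordinate at or above the threshold, and right otherwise. This turns any $g\in\Psi_{n,q}$ into a net that is constant on the grid cells. The new net agrees with $g$ on the sample, and also outside a set of volume $dP/m^3$.

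By (13), take a $1/m$-cover of $\pi\Psi_{n,q}$ on the lower corners of the cells. Truncate its elements and extend them as constants on the cells. We obtain a deterministic class $\mathcal G$ of functions into $[-1,1]$ with $|\mathcal G|\le m^{C_1P}$. By (15) and $Pt\ge96$, for every empirical minimizer there is $\bar g\in\mathcal G$ with
$$H(\bar g)\ge\frac{Pt}3-8\ge\frac{Pt}4,\qquad\|\bar g-\pi f_{D,n}\|_\rho\le\frac{2\sqrt d+1}m\le\frac{\sqrt{V_n}}4. \tag{16}$$

*Step 3: functions of small norm have a small gain.* Put $\lambda=C_*\log m/(2\log(m/P))$. Since $t\ge\frac18\log(m/P)$,
$$e^{2\lambda}mV_n=P\log m,\qquad\lambda Pt/4\ge(C_1+3)P\log m .$$
Let $g\in\mathcal G$ satisfy $\|g\|_\rho^2\le V_n$. For $|z|\le1$ we have $e^{2\lambda z}\le1+2\lambda z+e^{2\lambda}z^2$. Taking $z=yg(x)$ and using $\|f_\rho\|_\rho^2\le V_n$, we get
$$\mathbf Ee^{2\lambda yg(x)}\le1+2\lambda V_n+e^{2\lambda}V_n\le\exp(2e^{2\lambda}V_n).$$
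Because $H(g)\le2\sum_iy_ig(x_i)$, Markov's inequality gives
$$\mathbf P\{H(g)\ge Pt/4\}\le\exp(2P\log m-\lambda Pt/4)\le m^{-(C_1+1)P}.$$

So, except with probability $m^{-P}$, every $\bar g\in\mathcal G$ with $H(\bar g)\ge Pt/4$ has $\|\bar g\|_\rho>\sqrt{V_n}$. By (16) and $\|f_\rho\|_\rho\le\sqrt{V_n}/4$, we conclude that $\|\pi f_{D,n}-f_\rho\|_\rho\ge\sqrt{V_n}/2$.

The total failure probability over all $n$ is at most
$$\frac dm+m\exp(-m^{1/4}/16)+\sum_{n\ge1}m^{-2n}\le\frac Cm .\qquad∎$$

### C. Balancing the errors

*Proof of Theorems 1 and 2.* For Theorem 1, take $N=s=v=1$. In both theorems put
$$K=\mathcal R_m(q)^{-1/(2r)},\qquad\mathcal R=vK^{-2r},\qquad n^*=\frac{m\mathcal R}{q\log m}.$$
Since $q\le m^\vartheta$, there is a constant $\zeta>0$ with $\mathcal R\le K^{-2r}\le m^{-2\zeta}$. Also $K\le m$, so $\log K\asymp\log m$.

By (2), $K$ is the largest number satisfying
$$K^{2r+d}\log m\le q^{d-1}m,\qquad K^{2r+d}\le m,\qquad qK^{2r+d-1}\le m.$$
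One of these is an equality, and therefore
$$n^*=v\max\Big\{\frac{K^d}{q^d},\ \frac{K^d}{q\log m},\ \frac{K^{d-1}}{\log m}\Big\}. \tag{17}$$

In Theorem 2, the number $(m/\log m)^{1/(2r+d)}$ is at least $q$ and satisfies all three inequalities, so $K$ is at least this number. Hence $q\le K$, and the last term in (17) can be dropped. In both cases (i) and (ii) we get $q\le2K/N$. In case (ii) we also get $\log(eK/N)\asymp\log m$. In all cases $n^*\ge2^{-d}$ and $K\ge N$.

*Upper bounds.* By (17) and these remarks, the net $g$ of Proposition 2, with $\varepsilon=m^{-2}$, has width at most $C_0n^*$. Here we use part (a) for Theorem 1 and part (b) for Theorem 2. Put $n=\lceil C_0n^*\rceil$. Then $nq(\log m)/m\le C\mathcal R$, and in particular $n\le cm/q$ for large $m$. Using the density bound in the sparse case, we find
$$\|g-f_\rho\|_\rho^2\le CvK^{-2r}+2m^{-2}\le C\mathcal R.$$
Part (a) of both theorems now follows from (14).

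*Lower bounds.* Put $h=\lfloor s^{1/d}\rfloor/N$ and $k=\lceil hK\rceil$. The cube $[0,h]^d$ consists of at most $s$ cubes of the partition, and
$$2^{-d}v\le h^d\le v,\qquad K\le k/h\le2K .$$
Let $a=\kappa(h/k)^r$, where the constant $\kappa\le\kappa_0$ is fixed below, and let $m\ge1/\kappa$.

If $\mathcal C\le m^A$, then $\log(2k\mathcal C/a)\le C\log m$. If $q=2$, then $(k/q)^d\ge cn^*$. In either case, (17) shows that the right side of (4) is at least $c_2n^*$, with $c_2$ independent of $\kappa$.

Let $f$ be given by Proposition 3 for the width $\lfloor c_2n^*\rfloor$, and take $f=0$ if this width is zero. Let $\rho$ have uniform marginal and labels $\pm1$ with conditional mean $f$. Then $f_\rho$ lies in the required class, and $\|f_\rho\|_\rho^2\le a^2h^d\le\kappa^2\mathcal R$.

Suppose $n\le c_2n^*$. The classes $\Psi_{n,q}$ increase with $n$. Since $|f|\le a\le1/2$, we have $|\pi g-f|\ge\min\{|g-f|,1/2\}$. So every $g\in\Psi_{n,q}$ satisfies
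$$\|\pi g-f\|_\rho^2\ge2^{-d-4}a^2h^d\ge c\kappa^2\mathcal R .$$

Suppose $n>c_2n^*$ and $nq\le cm$, where $c\le e^{-C_*/\zeta}$ is small enough for Theorem 3. There are two cases.

- If $nq\le m^{1-\zeta}$, then $V_n\ge e^{-C_*/\zeta}nq(\log m)/m\ge e^{-C_*/\zeta}c_2\mathcal R$.
- If $nq>m^{1-\zeta}$, then $V_n\ge m^{-\zeta}\cdot m^{-\zeta}\ge\mathcal R$.

Thus $V_n\ge c_3\mathcal R$, with $c_3$ independent of $\kappa$. Fix $\kappa$ with $16\kappa^2\le c_3$. Theorem 3 then applies to all these $n$ at once. With confidence at least $1-C/m$, it gives excess risk at least $c_3\mathcal R/4$ for every empirical minimizer. This proves part (b) of both theorems. ∎
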